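\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{cite,bm}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\va}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}

\begin{document}

\title{\textbf{The Exact Number of Random Projections for Convolutional Neural Networks with Sparse Patches}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convolutional layer can be compressed by applying one fixed random matrix with $n$ rows to every patch of its input. Recovering a $k$-sparse patch from its own projection takes $2k$ rows. Since the patches overlap, the image may be recoverable from far fewer, and we determine how many. For images on the infinite grid with $c$ channels and $k$-sparse $h\times h$ patches, where $h^2\le 2k\le ch^2$, the projection is almost surely injective if and only if $n\ge\lfloor 2k/h^2\rfloor+2$. In $D$ spatial dimensions the threshold is $\lfloor 2k/h^D\rfloor+D$. At the threshold, each pixel is already determined by the outputs in an explicit bounded neighborhood. In two dimensions a single row suffices when $k<h^2/6$. The proofs use a valuation to turn a vector in the kernel into a monotone relation between inputs and outputs, and then count the pairs in this relation. We deduce that networks with such a narrow random projection in every layer represent all local continuous piecewise linear functions of these images. With logarithmic factors more rows, the projection is also nearly isometric, whatever the size of the image.
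\end{abstract}

\section{Introduction}

A sparse vector is determined by a small number of random linear measurements \cite{FR}. Cai-Li-Sun-Wang \cite{CLSW} used this fact to bound the size of neural networks with sparse inputs, and proposed to start each layer with a fixed random projection. In their first construction for convolutional neural networks (CNN), called Approach I, every $h\times h$ patch of a $c$-channel image is multiplied by the same Gaussian matrix $\bm A\in\R^{n\times ch^2}$. Only the map that follows $\bm A$ is trained.

The reason given for this design is that the patches are sparse. If each has at most $k$ nonzero entries, then $\bm A$ is injective on patches when $n\ge 2k$, and it has the restricted isometry property (RIP) when $n$ is of order $k\log(ch^2/k)$. The MNIST experiments in \cite{CLSW}, however, take $n$ between $3$ and $15$ for patches of length $1600$, where this reasoning allows at most seven nonzero entries. It does not use the fact that every entry of the image lies in $h^2$ patches and is measured in each of them. We therefore ask: \emph{how many rows does $\bm A$ need in order to lose no information about an image all of whose patches are $k$-sparse?} A count of equations and unknowns suggests $2k/h^2$. But the same finitely many random numbers are reused at every pixel of an arbitrarily large image, so the measurements are far from being in general position.

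Several earlier works are related to this question. Papyan-Sulam-Elad \cite{PSE} introduced sparsity in sliding windows for convolutional sparse coding, together with the corresponding notions of spark and RIP. They bounded these through the mutual coherence, which for Gaussian filters requires $nh^2$ to be at least of order $k^2$. Romberg-Neelamani \cite{RN}, Krahmer-Mendelson-Rauhut \cite{KMR} and Gilbert et al.\ \cite{GZLZL} proved restricted isometry properties for random convolutions in terms of the total number of nonzero entries, which in our setting grows with the image. Without any sparsity, Law-Fossum-Do \cite{LFD} showed that a generic filter bank in $D$ dimensions with $c$ inputs and $n$ outputs has a finitely supported left inverse exactly when $n\ge c+D$. In one dimension, our question is close to the correction of erasures in sliding windows by convolutional codes, studied by Tom\'as-Rosenthal-Smarandache \cite{TRS}. For two-dimensional codes, particular erasure patterns were treated in \cite{CNPS}. We know of no earlier sharp result for arbitrary sparsity patterns in two or more dimensions.

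In this paper, we show that the answer is exactly $\lfloor 2k/h^2\rfloor+2$ when $h^2\le 2k\le ch^2$. The same proof gives $\lfloor 2k/h^D\rfloor+D$ in every dimension $D$. Thus the overlap saves a factor $h^D$, and reusing the matrix costs at most $D$ additional rows. The threshold does not depend on the number of channels. It says that no arrangement of nonzero entries, periodic or not, is worse than filling a few channels completely.

We then draw consequences for neural networks. With three more rows in the later layers, the architecture of \cite{CLSW} represents every continuous piecewise linear function of finitely many entries of such an image. We also deduce from the main inequality of \cite{KMR} that the RIP holds with $k/h^D$ rows up to logarithmic factors, which gives a decoder of logarithmic depth.

Section \ref{sec:pre} describes the model and recalls the known results that we use. The threshold is established in Section \ref{sec:thr}. Section \ref{sec:nn} treats expressive power and stability.

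\section{Random Projections of Overlapping Patches}\label{sec:pre}

\subsection{Images with Sparse Patches}

Fix integers $D\ge1$, $h\ge2$ and $c,k\ge1$, and put
\[
B=\{0,\dots,h-1\}^D,\qquad \B=B\times\{1,\dots,c\}.
\]
A \emph{pixel} is a point $i\in\Z^D$. A \emph{site} is a pair $u=(q,\gamma)$ with $q\in\Z^D$ and $1\le\gamma\le c$. We regard both as points of $\Z^{D+1}$, with $i_{D+1}=0$ and $u_{D+1}=\gamma$. The pixel $i$ \emph{sees} the site $u$ if $u-i\in\B$.

An \emph{image} $X$ assigns a real number $X_u$ to each site, and its patch at $i$ is $(X_{i+l})_{l\in\B}$. We write
\[
\X_k=\{X:\ \text{every patch of $X$ has at most $k$ nonzero entries}\}.
\]
Let $\bm A$ be a real matrix with columns $\bm a_l\in\R^n$, $l\in\B$. Applying it to every patch gives the $n$-channel image
\begin{equation}\label{eq:Phi}
(\Phi X)_i=\sum_{l\in\B}X_{i+l}\,\bm a_l,\qquad i\in\Z^D.
\end{equation}
We call $\bm A$ \emph{generic} if its entries are algebraically independent over $\Q$. A Gaussian matrix is generic almost surely, because there are only countably many rational polynomials.

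\subsection{Valuations and Roots of Generic Systems}

A valuation on a field $K$ is a map $\nu:K\to\R\cup\{\infty\}$ that is infinite only at $0$ and satisfies
\[
\nu(xy)=\nu(x)+\nu(y),\qquad \nu(x+y)\ge\min\{\nu(x),\nu(y)\}.
\]
Every such valuation extends, again with real values, to every field containing $K$ \cite{EP}. The next lemma is a standard observation from tropical linear algebra \cite{MS}. Prescribing the orders of magnitude of the entries is also how the convolutional codes of \cite{ANP} are constructed.

\begin{lem}\label{lem:val}
Let $\bm A$ be generic and let $\omega:\B\to\R$ be any function. There is a valuation $\nu$ on $\R$ with the following property. If $\sum_l z_l\bm a_l=0$ and the real numbers $z_l$ are not all zero, then the minimum of $\nu(z_l)+\omega(l)$ is attained at $n+1$ or more indices $l$.
\end{lem}

\begin{proof}
Give each entry of the column $\bm a_l$ the weight $\omega(l)$. For a nonzero rational polynomial in the entries, let $\nu$ be the least total weight of its monomials. This is well defined by algebraic independence. It defines a valuation on the field generated by the entries, and we extend it to $\R$. All monomials of a square minor of $\bm A$ with column set $T$ have weight $\omega(T):=\sum_{l\in T}\omega(l)$, so the minor has valuation $\omega(T)$.

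Suppose that the minimum $\mu$ is attained exactly on a set $T$ with $|T|\le n$, and fix $l_0\in T$. Let $\Delta$ be the minor on the first $|T|$ rows and the columns $T$. Let $\Delta_l$ be the same minor with column $l_0$ replaced by column $l$. By Cramer's rule,
\[
z_{l_0}\Delta=-\sum_{l\notin T}z_l\Delta_l .
\]
The left side has valuation $\mu+\omega(T\setminus\{l_0\})$, while every term on the right has strictly larger valuation. This is a contradiction.
\end{proof}

For the lower bounds we need a consequence of Bernstein's formula for the number of roots.

\begin{thm}[Bernstein \cite{Ber}]\label{thm:ber}
Let $P_1,\dots,P_m$ be polynomials in $m$ variables whose nonzero coefficients are jointly algebraically independent over $\Q$. Suppose that one can choose a segment in the Newton polytope of each $P_j$ so that the $m$ directions are linearly independent. Then the $P_j$ have a common zero in $(\C\setminus\{0\})^m$.
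\end{thm}

Indeed, the condition on segments makes the mixed volume positive. The coefficient vectors for which a common zero exists then form a dense constructible set defined over $\Q$, and such a set contains every algebraically independent vector.

\subsection{Suprema of Chaos Processes}

The following result is used only in Section \ref{sec:rip}. We state it with Dudley's integral in place of the smaller $\gamma_2$ functional. The symbol $\mathcal N$ denotes covering numbers.

\begin{thm}[Theorem 3.1 in \cite{KMR}]\label{thm:kmr}
Let $\mathcal V$ be a set of matrices with Frobenius norm at most $1$ and operator norm at most $d$, and let $\bm\xi$ be a standard Gaussian vector. Put $g=\int_0^\infty\sqrt{\log\mathcal N(\mathcal V,\|\cdot\|_{2\to2},t)}\,dt$. There are universal constants $C_1,C_2>0$ such that, for every $t>0$,
\[
\sup_{\bm V\in\mathcal V}\left|\|\bm V\bm\xi\|_2^2-\|\bm V\|_F^2\right|\le C_1(g^2+g+d)+t
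\]
with probability at least $1-2\exp\left(-C_2d^{-2}\min\{t^2/(1+g)^2,\,t\}\right)$.
\end{thm}

\section{The Threshold for Injectivity}\label{sec:thr}

\subsection{Main Results}

We say that $\Phi$ is \emph{invertible on $\X_k$ with radius $R$} if the following holds for all $X,X'\in\X_k$ and $q\in\Z^D$: whenever $(\Phi X)_i=(\Phi X')_i$ for all $\|i-q\|_\infty\le R$, the images $X$ and $X'$ agree at $q$ in every channel. This implies that $\Phi$ is injective on $\X_k$. For $\theta>1$, let $J(\theta)$ be the least positive integer $J$ with
\[
\theta^J>(2Jh+1)^D.
\]
For fixed $\theta$ and $D$ we have $J(\theta)=O(\log h)$. Throughout this section,
\[
\rho=\frac{2k}{h^D}.
\]

\begin{thm}\label{thm:main}
Let $\bm A$ be a generic matrix with $n$ rows.
\begin{enumerate}
\item[(a)] If $n\ge\lfloor\rho\rfloor+D$, then $\theta=n/(\rho+D-1)$ exceeds $1$, and $\Phi$ is invertible on $\X_k$ with radius $hJ(\theta)$.
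\item[(b)] If $1\le\rho\le c$ and $n<\lfloor\rho\rfloor+D$, then $\Phi$ is not injective on $\X_k$.
\end{enumerate}
\end{thm}

For $D=2$ and $\rho<1$, part (a) shows that two rows suffice. The next theorem concerns a single row, which is the case of convolutional sparse coding for grayscale images.

\begin{thm}\label{thm:one}
Let $D=2$ and let $\bm A$ be generic with one row. If $k<h^2/6$, then $\Phi$ is invertible on $\X_k$ with radius $hJ(\theta)$, where $\theta=h^2/(6k)$. If $k\ge\lceil h/2\rceil^2$, then $\Phi$ is not injective on $\X_k$.
\end{thm}

\begin{rem}
For $D=2$ and $2k\le ch^2$, the least number of rows is therefore
\[
1\quad\text{if }k<h^2/6,\qquad\qquad \lfloor 2k/h^2\rfloor+2\quad\text{if }k\ge\lceil h/2\rceil^2.
\]
In the range between, it is $1$ or $2$, and we do not decide which. Table \ref{tab} evaluates the threshold for the second convolutional layer of the MNIST network in \cite{CLSW}.
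\end{rem}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c}
\hline
Number of rows $n$ & 3 & 5 & 10 & 15\\ \hline
Largest $k$ with $\bm A$ injective on $k$-sparse patches & 1 & 2 & 5 & 7\\
Largest $k$ with $\Phi$ injective on $\X_k$ & 24 & 49 & 112 & 174\\ \hline
\end{tabular}
\caption{Admissible sparsity for generic $\bm A$ when $D=2$, $h=5$ and $c=64$.}
\label{tab}
\end{table}

\begin{rem}
A finite image with $k$-sparse patches, extended by zero, belongs to $\X_k$. Hence Theorem \ref{thm:main}(a) recovers every pixel at distance more than $hJ(\theta)+h$ from its border, whatever padding is used. The counterexample in part (b) may be unbounded, but it can be restricted to any finite image and rescaled, so the threshold is also exact for recovery from unpadded convolutions. For periodic images part (a) applies at every pixel. There we claim optimality only up to $D$ rows: when $\rho\le c$, counting equations for images of period $h$ shows that $n\ge\rho$ is necessary.
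\end{rem}

\subsection{Reduction to a Growth Estimate}\label{sec:growth}

The two invertibility statements are proved in the same framework. Let $J=J(\theta)$ and suppose that invertibility with radius $hJ$ fails. After a translation, the difference $Z=X-X'\in\X_{2k}$ satisfies
\[
Z_{(0,\gamma)}\ne0\ \text{ for some }\gamma,\qquad (\Phi Z)_i=0\ \text{ for }\|i\|_\infty\le hJ.
\]
Call a site $u$ \emph{occupied} if $Z_u\neq0$. Let $E_j$ be the set of pixels $i$ with $\|i\|_\infty\le hj$ that see an occupied site. Then $|E_0|=1$ and $|E_J|\le(2Jh+1)^D$. By the choice of $J$, we reach a contradiction once we show that
\begin{equation}\label{eq:growth}
|E_{j+1}|\ge\theta|E_j|,\qquad 0\le j<J.
\end{equation}

Fix such a $j$, and let $U$ be the set of occupied sites seen by pixels of $E_j$. Two pixels that see a common site are at $\ell_\infty$ distance less than $h$. Thus
\begin{equation}\label{eq:next}
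\text{every pixel that sees a site of $U$ belongs to $E_{j+1}$.}
\end{equation}
Each site is seen by $h^D$ pixels, and each pixel sees at most $2k$ occupied sites. Double counting gives
\begin{equation}\label{eq:U}
|U|\le\rho|E_{j+1}|.
\end{equation}

Given a weight function $\omega$, let $\nu$ be the valuation from Lemma \ref{lem:val}. Put $\beta_u=\nu(Z_u)$ and, for $i\in E_j$,
\[
\alpha_i=\min\{\beta_u+\omega(u-i):\ i\text{ sees }u\}<\infty.
\]
A pair $(i,u)$ is \emph{tight} if $i\in E_j$, the pixel $i$ sees $u$, and $u$ attains this minimum. In that case $u\in U$. Since $(\Phi Z)_i=0$, Lemma \ref{lem:val} shows that
\begin{equation}\label{eq:many}
\text{every $i\in E_j$ belongs to at least $n+1$ tight pairs.}
\end{equation}
It remains to choose $\omega$ so that there cannot be many tight pairs.

\subsection{Counting Tight Pairs by Monotonicity}

We take $\omega$ to be quadratic, so that tight pairs are monotone in the sense of optimal transport. Monotonicity is available only when each of two pixels sees the site of the other, and we ensure this by treating one coordinate at a time. The use of coefficients on separated scales recalls the relation between the Knothe and Brenier maps in \cite{CGS}.

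\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Since $\lfloor\rho\rfloor+1>\rho$, we have $\theta>1$. Let $\va=1/(h+c)$, and define on $\Z^{D+1}$
\[
Q(x,y)=\sum_{a,b=1}^{D+1}\va^{|a-b|}x_ay_b,\qquad \omega(l)=Q(l,l).
\]
Let $\Gamma$ be the set of tight pairs. Suppose that $(i,u),(i',u')\in\Gamma$, that $i$ sees $u'$, and that $i'$ sees $u$. Adding the inequalities
\[
\beta_u+\omega(u-i)\le\beta_{u'}+\omega(u'-i),\qquad
\beta_{u'}+\omega(u'-i')\le\beta_u+\omega(u-i')
\]
and expanding, we obtain
\begin{equation}\label{eq:mono}
Q(i-i',u-u')\ge0.
\end{equation}

\emph{Step 1: decomposition into chains.} Fix $r\in\{1,\dots,D\}$, and divide $\Gamma$ into classes according to the value of
\[
(u_1,\dots,u_{r-1},\,i_{r+1},\dots,i_D).
\]
Within a class, order the pixels lexicographically by $(i_r,i_{r-1},\dots,i_1)$ and the sites lexicographically by $(u_r,u_{r+1},\dots,u_{D+1})$. Both orders are total, since the other coordinates are fixed. We claim that no class contains pairs $(i,u)$ and $(i',u')$ with $i<i'$ and $u>u'$.

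Suppose that it does. Then $i_r\le i'_r$ and $u_r\ge u'_r$. Hence both $u'_r-i_r$ and $u_r-i'_r$ lie between $u'_r-i'_r$ and $u_r-i_r$, and so they lie in $\{0,\dots,h-1\}$. In each coordinate $t\ne r$ we have $u_t=u'_t$ or $i_t=i'_t$, so that
\[
\{u'_t-i_t,\ u_t-i'_t\}=\{u_t-i_t,\ u'_t-i'_t\}.
\]
Therefore $i$ sees $u'$ and $i'$ sees $u$, and \eqref{eq:mono} applies.

On the other hand, $i-i'$ is supported on the coordinates $a\le r$, and $u-u'$ on the coordinates $b\ge r$. The bilinear form then factors:
\begin{equation}\label{eq:factor}
Q(i-i',u-u')=\Big(\sum_{a=1}^{r}\va^{r-a}(i_a-i'_a)\Big)\Big(\sum_{b=r}^{D+1}\va^{b-r}(u_b-u'_b)\Big).
\end{equation}
For $a<r$ we have $|i_a-i'_a|<h$, because $u_a=u'_a$. For $b>r$ we have $|u_b-u'_b|<\max\{h,c\}$, because $i_b=i'_b$. All these differences are integers of absolute value at most $\va^{-1}-1$, so each sum in \eqref{eq:factor} has the sign of its nonzero term of lowest order in $\va$. The first sum is thus negative and the second positive. This contradicts \eqref{eq:mono} and proves the claim.

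Consequently, the pairs in a class can be listed so that both the pixels and the sites are nondecreasing.

\emph{Step 2: counting.} For $0\le r<D$, let $N_r$ and $H_r$ be the numbers of distinct tuples
\[
(i,u_1,\dots,u_r)\qquad\text{and}\qquad(u_1,\dots,u_r,i_{r+1},\dots,i_D),
\]
respectively, as $(i,u)$ ranges over $\Gamma$. In particular $N_0=|E_j|$.

Let $1\le r<D$ and consider one class from Step 1. Along its list, both $i$ and $u_r$ are nondecreasing. Each time the pair $(i,u_r)$ changes, one of its components takes a new value. So the number of distinct pairs $(i,u_r)$ in the class is at most the number of distinct $i$ plus the number of distinct $u_r$. Summing over the classes gives
\[
N_r\le N_{r-1}+H_r.
\]
For $r=D$, the same argument with the whole site $u$ in place of $u_r$ gives $|\Gamma|\le N_{D-1}+|U|$. Therefore
\begin{equation}\label{eq:count}
|\Gamma|\le|E_j|+H_1+\dots+H_{D-1}+|U|.
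\end{equation}

If $i$ sees $u$, then the point $(u_1,\dots,u_r,i_{r+1},\dots,i_D)$ is itself a pixel that sees $u$. By \eqref{eq:next}, it follows that $H_r\le|E_{j+1}|$. Combining this with \eqref{eq:U}, \eqref{eq:many} and \eqref{eq:count}, we get
\[
(n+1)|E_j|\le|E_j|+(D-1+\rho)|E_{j+1}|,
\]
which is \eqref{eq:growth}.
\end{proof}

The converse comes from exponential solutions, as in the dense case \cite{LFD}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $m=\lfloor\rho\rfloor$, so that $1\le m\le c$. Appending rows only shrinks the kernel of $\Phi$, so we may assume that $\bm A$ is generic with $n=m+D-1$ rows. Put $v_m=1$ and consider
\[
\bm P(\lambda,v)=\sum_{p\in B}\sum_{\gamma=1}^m\lambda^pv_\gamma\,\bm a_{(p,\gamma)}.
\]
Its components are $n$ polynomials in the $n$ variables $\lambda_1,\dots,\lambda_D,v_1,\dots,v_{m-1}$. Each contains the constant monomial and every monomial of degree one. By Theorem \ref{thm:ber}, there is a zero $(\lambda,v)$ of $\bm P$ with no vanishing coordinate.

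Set $Z_{(q,\gamma)}=\operatorname{Re}(\lambda^qv_\gamma)$ for $\gamma\le m$, and set the other channels to zero. Then $Z_{(0,m)}=1$ and
\[
(\Phi Z)_i=\operatorname{Re}\big(\lambda^i\bm P(\lambda,v)\big)=0\quad\text{for all }i.
\]
The sites in the first $m$ channels fall into $mh^D\le2k$ classes according to $(q\bmod h,\gamma)$, and every patch contains exactly one site of each class. Dividing the classes into two groups of size at most $k$, we write $Z=X-X'$ with $X,X'\in\X_k$. These images are distinct, and $\Phi X=\Phi X'$.
\end{proof}

\subsection{A Single Random Filter}

The estimate \eqref{eq:count} is too weak when $n=1$ and $D=2$. In this case we use rapidly increasing weights and charge tight pairs to sites.

\begin{proof}[Proof of Theorem \ref{thm:one}]
Suppose that $k<h^2/6$, and use the notation of Section \ref{sec:growth}. Let $\prec$ be the usual lexicographic order on $\Z^3$. List $\B$ in increasing order and give its $t$-th element the weight $\omega=2^t$.

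If $(i,b)$ is tight and $i$ sees a site $a\prec b$, then $\beta_a+\omega(a-i)\ge\beta_b+\omega(b-i)$ and $\omega(a-i)\le\frac12\omega(b-i)$. Hence
\begin{equation}\label{eq:gap}
\beta_a\ge\beta_b+\tfrac12\omega(b-i)>\beta_b.
\end{equation}
If $(i,b)$ and $(i^*,b)$ are tight and $i^*\prec i$, then $\omega(b-i^*)\ge2\omega(b-i)$. Applying \eqref{eq:gap} to $(i^*,b)$, and recalling that $\alpha_i=\beta_b+\omega(b-i)$, we find that
\begin{equation}\label{eq:hidden}
i^*\text{ sees no site $a\prec b$ with }\beta_a<\alpha_i.
\end{equation}

Call a tight pair $(i,b)$ a \emph{surplus pair} if there is a tight pair $(i,a)$ with $a\prec b$. By \eqref{eq:many}, there are at least $|E_j|$ surplus pairs. We will show that there are at most $3|U|$. Together with \eqref{eq:U}, this gives \eqref{eq:growth} with $\theta=1/(3\rho)$, as required.

For each $b\in U$, discard the tight pair $(i,b)$ with the $\prec$-least pixel, if there is one. This removes at most $|U|$ pairs. For each remaining surplus pair $(i,b)$, choose a tight pair $(i^*,b)$ with $i^*\prec i$. Call a site $a$ \emph{eligible} for $(i,b)$ if
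\[
a\prec b,\qquad i\text{ sees }a,\qquad\beta_a<\alpha_i.
\]
Eligible sites belong to $U$. At least one exists, since $(i,b)$ is a surplus pair and the weights are positive. We charge $(i,b)$ to its $\prec$-largest eligible site $a$.

We have $i^*_1\le i_1\le a_1\le b_1<i^*_1+h$, but $i^*$ does not see $a$, by \eqref{eq:hidden}. Thus $a_2$ lies outside the interval $[i^*_2,i^*_2+h)$, which contains $b_2$. We call the charge \emph{upward} if $a_2\ge i^*_2+h>b_2$, and \emph{downward} if $a_2<i^*_2\le b_2$. It suffices to prove that a site receives at most one charge of each kind.

Suppose that two distinct pairs $(i,b)$ and $(i',b')$ are both charged upward to $a$. If $b=b'$, we may assume that $i'\prec i$. Then $i'$ sees $a$, contrary to \eqref{eq:hidden}. Otherwise we may assume that $a\prec b'\prec b$. By \eqref{eq:gap} for the pair $(i',b')$,
\[
\beta_{b'}<\beta_a<\alpha_i,
\]
so $i^*$ does not see $b'$, by \eqref{eq:hidden}. Since $a_1\le b'_1\le b_1$, this means that $b'_2\notin[i^*_2,i^*_2+h)$. As $i'$ sees both $a$ and $b'$, we have $b'_2>a_2-h\ge i^*_2$. Hence $b'_2\ge i^*_2+h>b_2$. Also $b'_2<a_2$, because the charge of $(i',b')$ is upward.

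So $b'$ lies between $a$ and $b$ in both spatial coordinates, and $i$ sees $b'$. Then $b'$ is eligible for $(i,b)$, which contradicts the maximality of $a$. For two downward charges, we get in the same way $b'_2<a_2+h<i^*_2+h$, then $a_2<b'_2<i^*_2\le b_2$, and the same contradiction. This proves the first assertion.

For the second, write $\sum_{p\in B}\bm a_{(p,1)}\lambda^p=P_0(\lambda)+P_1(\lambda)$, where $P_0$ and $P_1$ collect the monomials of even and odd total degree. Their Newton polygons contain segments in the directions $(1,1)$ and $(1,-1)$, respectively. By Theorem \ref{thm:ber}, they have a common zero $\lambda\in(\C\setminus\{0\})^2$. Put $Z_{(q,1)}=\operatorname{Re}\lambda^q$ when $q_1+q_2$ is even, and set all other entries to zero. Then $Z\ne0$, and $(\Phi Z)_i=\operatorname{Re}(\lambda^iP_t(\lambda))=0$, where $t$ is the parity of $i_1+i_2$. The restrictions of $Z$ to $2\Z^2$ and to $2\Z^2+(1,1)$ each have at most $\lceil h/2\rceil^2$ nonzero entries per patch. So $Z$ is a difference of two elements of $\X_k$.
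\end{proof}

\section{Expressive Power and Stability of Randomly Projected Networks}\label{sec:nn}

\subsection{Exact Representation}

With biases included, Approach I of \cite{CLSW} is the network
\begin{equation}\label{eq:net}
X^{(0)}=X,\qquad X^{(l)}=\relu\big(\bm U^{(l)}\Phi^{(l)}X^{(l-1)}\big),\quad l=1,\dots,L.
\end{equation}
The maps $\Phi^{(l)}$ have the form \eqref{eq:Phi} with independent Gaussian matrices, and each $\bm U^{(l)}$ is a trainable affine map applied at every pixel. The output is a trainable affine function of the channels of $X^{(L)}$ at one fixed pixel.

By Theorem \ref{thm:main}(b), if $1\le2k/h^D\le c$ and the first layer has fewer than $\lfloor2k/h^D\rfloor+D$ rows, then some coordinate function on $\X_k$ is represented by no network \eqref{eq:net}. At the threshold, the situation changes completely.

\begin{thm}\label{thm:exact}
Let $\Phi^{(1)}$ be given by a generic matrix with $n\ge\lfloor2k/h^D\rfloor+D$ rows, and let all later projections have $n+3$ rows. Let $f$ be a continuous piecewise linear function, with finitely many pieces, of finitely many entries of $X$. For every $\eta>0$ there are a depth and numbers of channels for which, with probability at least $1-\eta$ over the later projections, some network \eqref{eq:net} outputs $f(X)$ for all $X\in\X_k$.
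\end{thm}

\begin{proof}
Put $Y=\Phi^{(1)}X$. By Theorem \ref{thm:main}(a), the entries on which $f$ depends are determined by the restriction $\bm y$ of $Y$ to a finite window. Only finitely many support patterns of $X$ are relevant to this window. Hence $\bm y$ ranges over a finite union of subspaces, and the decoding map is linear on each of them.

Choose a complete simplicial fan in which each of these subspaces is a union of cones. Keep the decoding map on the rays where it is defined, set it to zero on the other rays, and extend it linearly to each cone. This gives a continuous piecewise linear extension. Thus $f(X)=g(\bm y)$ on $\X_k$, with $g$ continuous and piecewise linear. By \cite{Ov}, we can write $g=\max_a\min_b\ell_{ab}$ for finitely many affine functions $\ell_{ab}$.

We evaluate this expression with registers, following the idea of Hanin-Sellke \cite{HS}. The state $S=(Y,v,w,z)$ has $n+3$ channels. A \emph{step} is a map
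\begin{equation}\label{eq:step}
S\mapsto\sum_{j=1}^mF_j*\relu(\ell_j(S)),
\end{equation}
where each $\ell_j$ is a scalar affine function applied at every pixel, $F_j\in\R^{(n+3)\times B}$ is an arbitrary filter, and $*$ is the operation in \eqref{eq:Phi}. The first step takes $Y$ as input and appends three zero channels.

Since $x=\relu(x)-\relu(-x)$, a step can perform any pointwise affine update. It can also replace $w$ by $\min\{w,v\}$, replace $z$ by $\max\{z,w\}$, or shift any set of channels by a standard basis vector. Shifting all channels except $v$ moves $v$ in the opposite direction, up to a translation of the whole state. So $v$ can be moved through the window to accumulate any $\ell_{ab}(\bm y)$, while $w$ and $z$ accumulate the minima and the maximum. After finitely many steps, the value of $z$ at a fixed pixel is $g(\bm y)$.

It remains to realize \eqref{eq:step} in the form $S\mapsto\Phi^{(l+1)}\relu(\bm U^{(l)}S)$. The map $\Phi^{(l+1)}$ attaches an independent Gaussian filter $G_\gamma\in\R^{(n+3)\times B}$ to each channel $\gamma$ of layer $l$. Divide these channels into $m$ groups of equal size. As this size grows, the probability that the filters in every group positively span $\R^{(n+3)\times B}$ tends to one. In that event $F_j=\sum_\gamma t_\gamma G_\gamma$, summed over the $j$-th group, with $t_\gamma\ge0$. We let channel $\gamma$ compute $\relu(t_\gamma\ell_j(S))$. A union bound over the steps, and one last layer to output $z$, complete the proof.
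\end{proof}

\subsection{RIP and Stable Decoding}\label{sec:rip}

The preceding results are algebraic and give no control of the condition number. The next theorem supplies this control at the cost of logarithmic factors, which we do not claim to be optimal. Its entropy estimate follows the one for partial circulant matrices in \cite{KMR}. The decoder is iterative soft thresholding with decreasing thresholds, as in \cite{CLWY}. Below, $C$ denotes constants that depend only on $D$.

\begin{thm}\label{thm:rip}
Let $0<\delta\le1/5$ and $0<\eta<1$. Let $\bm A$ have independent centered Gaussian entries of variance $1/(nh^D)$, where
\[
n\ge C\delta^{-2}\,\frac{k}{h^D}\left(\log^3h\,\log(ch)+\log\frac2\eta\right).
\]
Then the following statements hold with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] For all square summable $X,X'\in\X_k$,
\[
(1-\delta)\|X-X'\|_2^2\le\|\Phi X-\Phi X'\|_2^2\le(1+\delta)\|X-X'\|_2^2.
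\]
\item[(b)] For every $t\ge1$, an ordinary ReLU CNN with $2t$ layers, filter size $h$ and at most $2c+4n$ channels per layer maps $\Phi X$ to an image $X^t$ with $\|X^t-X\|_\infty\le2^{-t}\sqrt k$, for all $X\in\X_k$ with $\|X\|_\infty\le1$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $T$ be the set of images $Z$ that are supported on the pixels in $[0,2h)^D$, have at most $s=4k$ nonzero entries, and satisfy $\|Z\|_2\le1$. Write $\Phi Z=\bm V_Z\bm\xi$, where $\bm\xi$ is standard Gaussian,
\[
\bm V_Z=(nh^D)^{-1/2}\,\bm I_n\otimes\tilde{\bm Z},
\]
and the rows of $\tilde{\bm Z}$ are the patches of $Z$ at the pixels in $(-h,2h)^D$. Then $\|\bm V_Z\|_F=\|Z\|_2$. The matrix $\tilde{\bm Z}$ is a submatrix of a multichannel circular convolution on $(\Z/3h\Z)^D$. Therefore
\[
\|\tilde{\bm Z}\|_{2\to2}\le\|Z\|_*:=\max_\chi\Big\|\sum_q\chi(q)Z_{(q,\cdot)}\Big\|_2,
\]
where $\chi$ runs over the $N=(3h)^D$ characters of this group. We have $\|Z\|_*\le\min\{\|Z\|_1,\sqrt N\|Z\|_2\}$, and $\|Z\|_1\le\sqrt s$ on $T$.

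A sum of $M$ coordinate vectors with independent random signs has expected $\|\cdot\|_*$ norm at most $C\sqrt{M\log N}$. This follows from Hoeffding's inequality in Hilbert space and a union bound over $\chi$. Maurey's lemma \cite[Lemma 4.2]{KMR}, and the volume bound on each support, now give
\[
\log\mathcal N(T,\|\cdot\|_*,\tau)\le\min\left\{\frac{Cs\log N\log(cN)}{\tau^2},\ \ s\log(cN)+s\log\Big(1+\frac{2\sqrt N}{\tau}\Big)\right\}.
\]
We use the second bound for $\tau\le1$ and the first for $1\le\tau\le\sqrt N$. In Theorem \ref{thm:kmr}, this yields
\[
g^2\le\frac{Ck\log^3h\,\log(ch)}{nh^D},\qquad d^2=\frac{4k}{nh^D}.
\]
Put $\Psi=I-\Phi^*\Phi$. By the hypothesis on $n$, with probability at least $1-\eta$ we have $|\langle Z,\Psi Z\rangle|\le3^{-D}\delta$ for all $Z\in T$. Assume that this event occurs.

Partition $\Z^D$ into the blocks $hz+B$, $z\in\Z^D$. Let $Z$ and $Z'$ each be supported on one block and have at most $2k$ nonzero entries. If the two blocks are equal or adjacent, including diagonally, then they lie in a translate of $[0,2h)^D$. Since $\Psi$ is symmetric and commutes with translations, its compression to the union of the two supports has norm at most $3^{-D}\delta$. Thus
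\begin{equation}\label{eq:block}
|\langle Z,\Psi Z'\rangle|\le3^{-D}\delta\,\|Z\|_2\|Z'\|_2.
\end{equation}
For any other pair of blocks, the inner product vanishes. Each block is equal or adjacent to $3^D$ blocks. Decomposing $X-X'$ into blocks and summing \eqref{eq:block} proves (a).

For (b), let $\sigma_\tau(x)=\relu(x-\tau)-\relu(-x-\tau)$, and put $\mu_t=2^{-t}\sqrt k$ and $\tau_t=\delta\mu_t/\sqrt k$. Starting from $X^0=0$, define
\[
X^{t+1}=\sigma_{\tau_t}\big(X^t+\Phi^*(\Phi X-\Phi X^t)\big)=\sigma_{\tau_t}(X+W),\qquad W=\Psi(X^t-X).
\]
We claim that, on each block, $X^t-X$ has at most $2k$ nonzero entries and Euclidean norm at most $\mu_t$. This holds for $t=0$.

If it holds for $t$, then by \eqref{eq:block} any $2k$ entries of $W$ in one block have norm at most $\delta\mu_t$. In particular, fewer than $k$ entries of $W$ in a block exceed $\tau_t$ in absolute value. Outside these entries and the support of $X$, the difference $X^{t+1}-X$ vanishes. So it has at most $2k$ nonzero entries in the block. Since $|\sigma_\tau(x)-x|\le\tau$, its norm there is at most
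\[
\delta\mu_t+\sqrt{2k}\,\tau_t=(1+\sqrt2)\delta\mu_t\le\mu_{t+1}.
\]
This proves the claim.

Finally, one iteration takes two convolutional layers, with filters supported on $B$ and on $-B$. They carry $X^t$, $\Phi X$ and the residual $\Phi X-\Phi X^t$, with each real channel stored as the difference of two ReLU channels.
\end{proof}

\begin{rem}
Let $F$ be any CNN with Lipschitz constant $\Lambda$ in the supremum norm. By part (b), on the images in $\X_k$ with entries in $[-1,1]$, it can be approximated within $\va$ by a CNN that reads only $\Phi X$ and has $O(\log(2+\Lambda k/\va))$ more layers. Neither the number of rows nor the additional depth depends on the size of the image.
\end{rem}

\end{document}
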